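# SELF-STARTING COMPRESSED SENSING WITH SIDE INFORMATION: A QUARTER LAW FOR THE LAPLACE MIXTURE DECODER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Laplace mixture decoder of Ravazzi and Magli recovers a sparse signal from very few measurements when it is given a good reference signal. We ask whether it can produce that reference itself. The decoder is run on a sequence of frames, each output is the side information for the next frame, and the first reference is zero.

We consider independent noiseless Gaussian measurements of frames with common support and magnitudes. The sparsity satisfies $n^\theta\le k=o(n)$ with $\theta>1/5$, the decoder overestimates it by a constant factor, and the mixture scales satisfy $\alpha\gg\log^{-3/2}(n/k)$. When $\alpha/\beta\to0$, there is an explicit $m_1\le2k\log(n/k)$ above which recovery becomes exact within a bounded number of frames. With $\gamma m_1$ measurements per frame and $1/4<\gamma\le1$, it takes $(n/k)^{(1-\sqrt\gamma)^2+o(1)}$ frames. For $\gamma<1/4$ the decoder stays wrong for $\exp(n^c)$ frames, although one correct frame would keep it correct for as long. We also find the thresholds for every limiting ratio $\alpha/\beta<1$. The proofs rest on a finite-sample comparison between weighted $\ell_1$ minimization and soft thresholding.

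***Index Terms*—** Compressed sensing, metastability, mixture models, recursive reconstruction, side information, weighted $\ell_1$ minimization.

## 1. INTRODUCTION

Basis pursuit needs about $2k\log(n/k)$ Gaussian measurements to recover a $k$-sparse vector in $\mathbb R^n$ when $k\ll n$ [2]. Side information can lower this number considerably. In the 2LMM-CS method of [1], a reference signal $w$ is passed through a two-component Laplace mixture model to obtain the weights of an $\ell_1$ minimization. The $K$ largest entries of $w$ receive a small weight, and with an accurate reference little more than $K$ measurements are reported to suffice.

In video, one of the applications named in [1], the natural reference is the reconstruction of the previous frame. That reconstruction is accurate only if its own reference was. In this paper we ask whether the process can start by itself: how many measurements per frame are needed if no frame is ever sampled at a higher rate, and how long does the start take?

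Feeding an estimate back into an $\ell_1$ decoder is an established idea. Modified-CS [3] reuses the estimated support, two-level weights are analyzed in [4], and weights are computed from the previous estimate in [5]. The exact recovery and stability guarantees we know for such recursions, for instance [6, 7], assume an accurate initialization, typically obtained from additional measurements. Reweighted least squares with fresh data at each step is analyzed in [8], for a fixed number of steps and $m$ proportional to $n$. For a single frame of sublinear sparsity, Bayesian message passing has a sharp threshold that depends on the amplitudes [9].

We show that, under the assumptions of Section 2.1, recursive 2LMM-CS has two thresholds. Above the first it starts in a bounded number of frames. Between the two it starts after a polynomial delay, whose exponent we determine. Below the second it remains wrong for a stretched exponential time. When $\alpha/\beta\to0$, the second threshold is exactly one quarter of the first, for every amplitude distribution. For Laplace amplitudes it is about $0.085\,k\log(n/k)$, more than twenty times below the requirement of basis pursuit.

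The factor four has a simple informal explanation. A wrong output behaves like a soft thresholding of the signal, at some level $t$, in noise of variance $t^2/(2\log(n/k))$. A coefficient of size $u<t$ enters the list of the $K$ largest entries when the noise carries it up to $t$. It leaves the list when the noise carries it down to $0$. Both events are rare, and the first is the more frequent exactly when $u>t/2$. Waiting therefore halves the effective detection level, which is worth a factor four in measurements.

To prove this we must count polynomially rare events among the coordinates of an $\ell_1$ solution. The soft thresholding description is known for averages over coordinates when $m$ is proportional to $n$ [10, 11]. We obtain a version that transfers every event of superpolynomially small probability. It uses two earlier ideas: summing over optimal faces, as in [2], and computing the joint density of a solution and its subgradient, as done for the Lasso with fixed design in [12].

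## 2. RECURSIVE RECOVERY VIA 2LMM

### 2.1. Modeling the sequence of frames

The decoder has parameters $0<\alpha<\beta$ and $K$. Put $\omega_n=\alpha/\beta$ and $p=K/n$. For a reference $w$, let $T(w)$ be the set of its $K$ largest entries in magnitude. Following [1, Eqs. (9)–(10)], define
$$\pi_i=\frac1{1+\omega_n\frac p{1-p}\mathrm e^{|w_i|(1/\alpha-1/\beta)}},\qquad \lambda_i=\begin{cases}\omega_n&i\in T(w),\\ \pi_i+(1-\pi_i)\omega_n&i\notin T(w).\end{cases}\tag{1}$$
From the measurements $y=Ax$, with $A\in\mathbb R^{m\times n}$, the decoder computes
$$\widehat x=\operatorname*{arg\,min}_{z\in\mathbb R^n}\sum_i\lambda_i|z_i|\quad\text{s.t. }Az=y.\tag{2}$$

We apply (2) to frames $x^{(1)},x^{(2)},\dots$, each time with the preceding output as $w$. The first reference is $w=0$, with $T(0)$ chosen uniformly at random. Later ties are broken arbitrarily. The *lock-on time* $L$ is the index of the first frame that is recovered exactly.

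Write $\ell=\log(n/k)$ and let $n\to\infty$. We make three assumptions throughout.

**(A1)** For a fixed $\theta>1/5$ we have $n^\theta\le k=o(n)$. Moreover $m/(k\ell)\to\delta\in(0,\infty)$, and $K/k$ has a limit in $(1,\infty)$. The sensing matrices of the frames are independent, with i.i.d. $\mathsf N(0,1)$ entries.

**(A2)** The frames are deterministic. They share a support $S$ of size $k$ and magnitudes $u_i\in[\mathrm e^{-n},\mathrm e^n]$, $i\in S$, while their signs are arbitrary. The empirical law of the $u_i$ converges weakly to the law of a random variable $U>0$.

**(A3)** We have $\omega_n\to\omega\in[0,1)$, $\omega_n\ge\mathrm e^{-n}$, and $\alpha\ell^{3/2}\to\infty$.

For example, $\alpha=1/\ell$ and $\beta=1$ satisfy (A3) with $\omega=0$. The last condition in (A3) prevents the many small spurious entries of a wrong output from all receiving small weights.

### 2.2. Thresholds and lock-on time

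For $a\ge\omega$ and $v>0$, let
$$f_{a,v}(u)=\begin{cases}a^2u^2/v^2&u\le v,\\ \omega^2&u>v,\end{cases}\qquad \Delta(a)=2\sup_{v>0}\mathbb E f_{a,v}(U).\tag{3}$$
The function $\Delta$ is continuous, nondecreasing and convex in $a^2$, with $\Delta(\omega)=2\omega^2$. It is therefore strictly increasing wherever it exceeds $2\omega^2$. Set
$$a_0=\frac{1+\omega}2.$$

**Theorem 1.** *Assume (A1)–(A3). There are constants $C,c>0$ such that the following hold with probability tending to one.*

1. *If $\delta>\Delta(1)$, then $L\le C$.*
2. *If $\Delta(a_0)<\delta\le\Delta(1)$, then $L=(n/k)^{(1-a)^2+o(1)}$, where $a$ solves $\Delta(a)=\delta$.*
3. *If $\delta<\Delta(a_0)$, then $L>\exp(n^c)$, and each of the first $\exp(n^c)$ outputs has squared error at least $ck$.*

*Moreover, if $\delta>2\omega^2$ and some frame is recovered exactly, then so are the next $\exp(n^c)$ frames, with conditional probability at least $1-\exp(-n^c)$.*

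For $2\omega^2<\delta<\Delta(a_0)$ the decoder thus has two long-lived states, one exact and one wrong. The critical value $\Delta(a_0)$ is nondecreasing in $\omega$, so $\omega=0$ is the best choice. In that case $\Delta(a)=2\Psi a^2$, where
$$\Psi=\sup_{v>0}\frac{\mathbb E[U^2\mathbf 1_{U\le v}]}{v^2}\in(0,1].\tag{4}$$
Truncated second moments of this type also govern message passing in [9].

**Corollary 1.** *Assume (A1)–(A3) with $\omega=0$, and let $\gamma=\delta/(2\Psi)$. With probability tending to one,*
$$L=\begin{cases}O(1)&\gamma>1,\\ (n/k)^{(1-\sqrt\gamma)^2+o(1)}&1/4<\gamma\le1,\end{cases}\qquad\text{and}\qquad L>\exp(n^c)\quad\text{if }\gamma<1/4.$$

As $\gamma$ decreases to $1/4$ the exponent of the delay rises only to $1/4$. Past that point the delay is no longer polynomial.

## 3. ANALYSIS OF A SINGLE FRAME

We write $\mathrm{soft}(z,b)=\mathrm{sign}(z)(|z|-b)_+$, applied coordinatewise, and $Q$ for the standard Gaussian tail. The letters $C,c$ denote positive constants that may change from line to line.

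Two standard estimates are used repeatedly. For an $N\times d$ standard Gaussian matrix with $N\ge d$, all singular values lie within $\sqrt d+v$ of $\sqrt N$, except with probability $2\mathrm e^{-v^2/2}$ [13]. For a sum $Y$ of independent Bernoulli variables with mean $\mu$, and any $D>0$, Chernoff's inequality gives
$$\mathbb P(Y<\mu/2)\le\mathrm e^{-\mu/8},\qquad \mathbb P(Y<\mu/2-D)\le\mathrm e^{-D/4},\qquad \mathbb P(Y>2\mu+D)\le2^{-D}.\tag{5}$$

### 3.1. Comparison with soft thresholding

The following lemma does not use (A1)–(A3).

**Lemma 1.** *Let $n$ be large, $2\le m\le n/16$, and let $A$ be standard Gaussian. Fix $\lambda\in[\mathrm e^{-n},1]^n$ and a vector $x\ne0$ with fewer than $m$ nonzero entries, of magnitudes in $[\mathrm e^{-n},\mathrm e^n]$. Then (2) has a unique solution almost surely.*

*After adjoining independent randomness, there is an event $\Omega$ with $\mathbb P(\Omega^{\mathrm c})\le C\mathrm e^{-c\sqrt m}$, and there are random $\nu,t>0$ and $g\in\mathbb R^n$, with the following properties. On $\Omega\cap\{\widehat x\ne x\}$, the vector $\widetilde x=\mathrm{soft}(x+\nu g,t\lambda)$ satisfies*
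$$|\mathrm{supp}(\widetilde x)|=m,\qquad\|\widetilde x-\widehat x\|_2\le\nu/n,\qquad\Big|\|\widehat x-x\|_2^2/\nu^2-m\Big|\le m^{3/4}.\tag{6}$$
*For every Borel set $E$, and $Z\sim\mathsf N(0,I_n)$,*
$$\mathbb P\big(\Omega,\ \widehat x\ne x,\ (\nu,t,g)\in E\big)\le n^5\sup_{\nu',t'>0}\mathbb P\big((\nu',t',Z)\in E\big).\tag{7}$$

*Proof.* The dual constraints of (2) are $|\langle A_i,\eta\rangle|\le\lambda_i$. Almost surely, any $m$ columns are independent and no $\eta$ makes more than $m$ constraints tight. All solutions are supported on the tight set of one dual optimum, which gives uniqueness.

Suppose $\widehat x\ne x$ and let $B=\mathrm{supp}(\widehat x)$. Independence of the columns gives $x_{B^{\mathrm c}}\ne0$. Almost surely $y$ then lies outside the span of $A_B$ unless $|B|=m$. Hence $|B|=m$.

*Step 1: the law of a candidate solution.* Fix $B$ with $|B|=m$ and $x_{B^{\mathrm c}}\ne0$, and fix $\sigma\in\{\pm1\}^B$. Define $\eta,s,h$ by
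$$A_B^{\mathsf T}\eta=(\lambda_i\sigma_i)_{i\in B},\qquad s=A^{\mathsf T}\eta,\qquad Ah=0,\qquad h_{B^{\mathrm c}}=-x_{B^{\mathrm c}}.$$
Note that $\langle s,h\rangle=0$. The solution has support $B$ and signs $\sigma$ exactly when $\mathrm{sign}(x_B+h_B)=\sigma$ and $|s_i|\le\lambda_i$ for all $i$. In that case $\widehat x=x+h$.

Put $q=\|\lambda_B\|_2$, $e=s_B/q$ and $r=\|\eta\|_2$. The unit vector $e$ is deterministic. Decompose $h_B=\langle e,h_B\rangle e+h_\perp$, and let $\Gamma$ be the restriction of $A_B$ to $e^\perp$. This is an $m\times(m-1)$ Gaussian matrix, independent of $A_Be$.

The vector $\eta$ is normal to the range of $\Gamma$. The components of $A_Be$ and $A_{B^{\mathrm c}}$ along that normal are standard Gaussian and independent of $\Gamma$. Consequently:

- $q/r$ is distributed as $|\mathsf N(0,1)|$;
- given $r$, we have $s_{B^{\mathrm c}}\sim\mathsf N(0,r^2I)$;
- the pair $(r,s_{B^{\mathrm c}})$ is independent of $\Gamma$.

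The identity $\langle s,h\rangle=0$ determines $\langle e,h_B\rangle=\langle s_{B^{\mathrm c}},x_{B^{\mathrm c}}\rangle/q$. If $P$ projects onto the range of $\Gamma$, then $Ah=0$ also gives
$$\Gamma h_\perp=P\big(A_{B^{\mathrm c}}x_{B^{\mathrm c}}-\langle e,h_B\rangle A_Be\big).$$
Given $(\Gamma,r,s_{B^{\mathrm c}})$, the right side is $\mathsf N(0,b^2P)$, where
$$b^2=\|x_{B^{\mathrm c}}\|_2^2+\langle e,h_B\rangle^2=\|h\|_2^2-\|h_\perp\|_2^2.$$
Thus $h_\perp$ is conditionally $\mathsf N(0,b^2W^{-1})$ with $W=\Gamma^{\mathsf T}\Gamma$. The Wishart density of $W$ is proportional to $\mathrm e^{-\mathrm{tr}W/2}$. Integrating over $W$ shows that, given $(r,s_{B^{\mathrm c}})$, the density of $h_\perp$ is proportional to
$$\det\big(I+h_\perp h_\perp^{\mathsf T}/b^2\big)^{-(m+1)/2}\ \propto\ \|h\|_2^{-m-1}.$$

Let $\chi$ be an independent chi variable with $m+1$ degrees of freedom, and set $\nu=\|h\|_2/\chi$. The conditional density of $(\nu,h_\perp)$ is
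$$b^2\nu^{-3}\mathrm e^{-b^2/2\nu^2}\,(2\pi\nu^2)^{-(m-1)/2}\mathrm e^{-\|h_\perp\|_2^2/2\nu^2}.$$
Indeed, this is a probability density with the required marginal in $h_\perp$, and under it $\|h\|_2/\nu$ has the law of $\chi$ given $h_\perp$. Multiplying by the densities of $r$ and $s_{B^{\mathrm c}}$, we find that $(r,\nu,s_{B^{\mathrm c}},h_\perp)$ has density
$$\frac{2qb^2}{r^2\nu^2}\cdot\frac{1}{(2\pi)^{n/2}\,\nu^m\,r^{n-m}}\exp\left(-\frac{\|h\|_2^2}{2\nu^2}-\frac{\|s\|_2^2}{2r^2}\right).\tag{8}$$

*Step 2: change of variables.* Let $\zeta$ be independent and uniform on $[0,1/n]$. Extend $e$ by zero outside $B$, and put
$$\widetilde h=h+\zeta\nu e,\qquad g=\widetilde h/\nu+s/r,\qquad t=\nu/r.$$
Suppose the candidate is optimal. Since $e$ has signs $\sigma$, the vector $\widetilde x=x+\widetilde h$ still has support $B$ and signs $\sigma$. The identity $x+\nu g=\widetilde x+ts$ then says that $\widetilde x=\mathrm{soft}(x+\nu g,t\lambda)$.

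Let $\Omega$ be the event that the singular values of $A$ lie in $[\sqrt n/2,2\sqrt n]$ and that $|\chi^2-m|\le m^{3/4}$. It has the stated probability. Defining $\nu,t,g$ through the optimal candidate gives (6).

On $\Omega$ we have $q/r\le2\sqrt n$ and $b/\nu\le\chi\le\sqrt{2m}$. Since $\langle s,h\rangle=0$,
$$\|g\|_2^2=\frac{\|h\|_2^2}{\nu^2}+\frac{\|s\|_2^2}{r^2}+2\zeta\left(\frac{\langle e,h\rangle}\nu+\frac qr\right)+\zeta^2\le\frac{\|h\|_2^2}{\nu^2}+\frac{\|s\|_2^2}{r^2}+1.$$
Passing from $h_\perp$ to $\widetilde h_B$ multiplies (8) by $n/\nu$. Passing from $(\widetilde h_B,s_{B^{\mathrm c}})$ to $g$ removes the factor $\nu^{-m}r^{-(n-m)}$. Write $\varphi_n$ for the standard Gaussian density. On the event that $\Omega$ holds and $(B,\sigma)$ is optimal, the density of $(r,\nu,g)$ is therefore at most
$$\frac{8\mathrm e^{1/2}n^{3/2}m}{r\nu}\varphi_n(g)\le\frac{n^{5/2}}{r\nu}\varphi_n(g).\tag{9}$$
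For fixed $(r,\nu)$, the vector $g$ determines $(B,\sigma)$ through $\widetilde x$. Different candidates thus occupy disjoint regions, and (9) remains valid after summing over all of them.

Finally, on $\Omega$ the optimal candidate satisfies $\mathrm e^{-n}/(2\sqrt n)\le r\le2$ and $\mathrm e^{-n}\le\|h\|_2\le2n\mathrm e^{2n}$. So $\log r$ and $\log\nu$ lie in $[-3n,3n]$. Integrating (9) gives (7), with the factor $36n^{9/2}\le n^5$. ∎

### 3.2. Entering and leaving the support estimate

We return to (A1)–(A3).

**Definition 1.** *Weights $\lambda$ are admissible with list $T$ if $|T|=K$, $\lambda_i=\omega_n$ on $T$, and $1-1/\ell\le\lambda_i\le1$ off $T$.*

The weights (1) are admissible for large $n$ whenever the $K$-th largest magnitude of $w$ is $O(\ell^{-1/2})$. Indeed, (A3) then gives $1-\lambda_i\le2p\,\mathrm e^{|w_i|/\alpha}=\mathrm e^{-\ell+o(\ell)}$ off $T(w)$.

For $\rho>\omega$, define
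$$p_{\rm in}(\rho)=\mathrm e^{-\ell(1-\rho)_+^2},\qquad p_{\rm out}(\rho)=\mathrm e^{-\ell(\rho-\omega)^2},\qquad D=\big(k\mathrm e^{-\ell/4}\big)^{1/2}.$$
Since $k\mathrm e^{-\ell/4}=k^{5/4}n^{-1/4}$, assumption (A1) gives
$$D\ge n^{(5\theta-1)/8},\qquad D=o\big(k\mathrm e^{-\ell/4}\big).\tag{10}$$

**Proposition 1.** *Fix $\varepsilon>0$ and finitely many pairs $(I,\rho)$, with $I\subset S$ and $\rho>\omega$ constant. Decode a frame $x$ with admissible weights and list $T$, and let $T'=T(\widehat x)$. With probability at least $1-\exp(-n^c)$, the following hold.*

*(a) If $\sum_{i\in S}\lambda_i^2\ge(\delta/2+\varepsilon)k$, then $\widehat x\ne x$.*

*(b) If $\widehat x\ne x$, then the $K$-th largest magnitude of $\widehat x$ is at most $C\ell^{-1/2}$, and there is $t>0$ such that*
$$\frac1k\sum_{i\in S}\min\left(\frac{u_i^2}{t^2},\lambda_i^2\right)=\frac\delta2+o(1),\qquad\|\widehat x-x\|_2^2=\left(\frac\delta2+o(1)\right)kt^2.\tag{11}$$
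*For each pair with $u_i\ge\rho t$ on $I$,*
$$|I\cap T'|-|I\cap T|\ge\mathrm e^{-o(\ell)}p_{\rm in}(\rho)\,|I\setminus T|-\mathrm e^{o(\ell)}p_{\rm out}(\rho)\,k-2D,\tag{12}$$
*where the coefficient of $|I\setminus T|$ can be taken as $1/4$ if $\rho>1$. For each pair with $\rho<1$ and $u_i\le\rho t$ on $I$,*
$$|I\cap T'|-|I\cap T|\le\mathrm e^{o(\ell)}p_{\rm in}(\rho)\,k-\mathrm e^{-o(\ell)}p_{\rm out}(\rho)\,|I\cap T|+2D.\tag{13}$$
*The constants and error terms are deterministic, and uniform over admissible weights and signs.*

*Proof of (a).* We use the usual estimate for the inradius of a Gaussian polytope [14], and include its proof. If $\widehat x=x$, some $\eta$ satisfies $\|A_S^{\mathsf T}\eta\|_2=\|\lambda_S\|_2$ and $\|A^{\mathsf T}\eta\|_\infty\le1$. Except with probability $2\mathrm e^{-k/2}$, we have $\|A_S\|\le\sqrt m+2\sqrt k$. Hence $v=\eta/\|\eta\|_2$ satisfies
$$\|A^{\mathsf T}v\|_\infty\le b_0:=\sqrt{2\ell/(1+\varepsilon/\delta)}.$$

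For a fixed unit vector $v_0$, the number of indices with $|\langle A_i,v_0\rangle|>b_0+1$ is binomial with mean $\mu\ge k\mathrm e^{c\ell}$. An $\mathrm e^{-\ell}$-net of the sphere has $\exp(O(k\ell^2))$ points. By (5), this number is at least $\mu/2$ at every net point, except with probability $\mathrm e^{-k}$.

Take $v_0$ to be the net point nearest to $v$. When $\|A\|\le2\sqrt n$, at most $4n\mathrm e^{-2\ell}<\mu/2$ indices have $|\langle A_i,v-v_0\rangle|>1$. Some index therefore has $|\langle A_i,v\rangle|>b_0$, a contradiction.

*Proof of (b).* By Lemma 1, it is enough to fix $\nu,t$, take $g$ standard Gaussian, and work on the event $|\mathrm{supp}(\widetilde x)|=m$. Each estimate below fails on that event with probability at most $C\mathrm e^{-cD}$, uniformly in $\nu,t$. By (10), this absorbs the factor $n^5$ in (7). The conclusions about $\widehat x$ then follow deterministically from (6).

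*Step 1: the noise level.* Put $\tau=t/\nu$ and $N=(S\cup T)^{\mathrm c}$. As $K+k=o(m)$, between $m/2$ and $m$ entries of $\widetilde x_N$ must be nonzero. Their expected number is $\mu=\sum_{i\in N}2Q(\tau\lambda_i)$. By (5), we may assume $m/8\le\mu\le4m$. Since $m/n=\mathrm e^{-\ell+o(\ell)}$, this gives
$$\tau=(1+o(1))\sqrt{2\ell}.\tag{14}$$

For $z>0$ and $v\ge0$ we have $Q(z+v)\le Q(z)\mathrm e^{-zv-v^2/2}$. Integrating the tail yields
$$\mathbb E\exp\big(\tfrac14(|g_i|-z)_+^2\big)\le1+Q(z)/z^2.$$
Thus $\mathbb E\exp(\|\widetilde x_N\|_2^2/4\nu^2)\le\mathrm e^{C\mu/\ell}\le\mathrm e^{Ck}$. Soft thresholding is 1-Lipschitz and $|S\cup T|=O(k)$. So, except with probability $2\mathrm e^{-k}$,
$$\|\widetilde x-\mathrm{soft}(x,t\lambda)\|_2\le C\nu\sqrt k.\tag{15}$$

Now $\|\mathrm{soft}(x,t\lambda)-x\|_2^2=\sum_{i\in S}\min(u_i^2,t^2\lambda_i^2)$. By (14), we have $\nu=o(t)$ and $m\nu^2=(\delta/2+o(1))kt^2$. Together with (6) and (15), these give (11). Tightness of the empirical laws in (A2) and the first identity in (11) imply $t\le C$.

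*Step 2: the cutoff.* Let $z_K$ be the $K$-th largest magnitude of $\widehat x$. At least $K-k\ge ck$ of the $K$ largest entries lie outside $S$. Hence (6) and (15) give $z_K\le C_0\nu=O(\ell^{-1/2})$, for a constant $C_0$.

For $i\in N$ we have $Q(\tau\lambda_i+1/\ell)/Q(\tau\lambda_i)\to1$ uniformly. By (5), we may therefore assume that at least $m/32>K$ entries of $\widetilde x$ exceed $\nu/\ell$ in magnitude. Thus $z_K\ge\nu/\ell-\nu/n$.

For $i\in S$, write $g_i'=\mathrm{sign}(x_i)g_i$. The two bounds on $z_K$ show that
$$g_i'>\tau(\lambda_i-u_i/t)+C_0+1\quad\Longrightarrow\quad i\in T',\tag{16}$$
$$|x_i+\nu g_i|\le t\lambda_i+\nu/(2\ell)\quad\Longrightarrow\quad i\notin T'.\tag{17}$$
The conditions on the left are independent for different $i$.

*Step 3: the counts.* Suppose $u_i\ge\rho t$. If $i\notin T$, the condition in (16) holds with probability at least
$$Q\big(\tau(1-\rho)+C_0+1\big)=\mathrm e^{-o(\ell)}p_{\rm in}(\rho),$$
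and this tends to one when $\rho>1$. If $i\in T$, that condition fails with probability at most
$$Q\big(\tau(\rho-\omega_n)-C_0-1\big)=\mathrm e^{o(\ell)}p_{\rm out}(\rho).$$
Applying (5) to the two counts gives (12).

Now suppose $u_i\le\rho t$ with $\rho<1$. If $i\notin T$, the condition in (17) fails with probability at most
$$2Q\big(\tau(\lambda_i-\rho)\big)\le\mathrm e^{o(\ell)}p_{\rm in}(\rho).$$
If $i\in T$, it holds whenever $g_i'$ lies in the interval of length $1/(2\ell)$ with left endpoint $-\tau(u_i/t-\omega_n)_+$. This has probability at least $\mathrm e^{-o(\ell)}p_{\rm out}(\rho)$. Applying (5) again gives (13). ∎

## 4. EVOLUTION OF THE SUPPORT ESTIMATE

We now prove Theorem 1. Call a frame *good* if the conclusions of Proposition 1 hold for it, with $\varepsilon$ and the pairs $(I,\rho)$ chosen below.

The first weights are admissible. The output of a good frame yields admissible weights again, either by part (b) or because it equals a $k$-sparse vector. Each sensing matrix is independent of the past. After decreasing $c$, the first $\exp(n^c)$ frames are therefore all good with probability at least $1-\exp(-n^c)$. We work on this event.

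The argument turns on the equivalence
$$(1-\rho)_+<\rho-\omega\quad\Longleftrightarrow\quad\rho>a_0.\tag{18}$$
At $\rho=a_0$, both $p_{\rm in}$ and $p_{\rm out}$ equal $\mathrm e^{-\ell(1-\omega)^2/4}\ge\mathrm e^{-\ell/4}$. For a fixed $\rho\ne a_0$, the larger of the two exceeds both the smaller and $D/k$ by a factor at least $\mathrm e^{c\ell}$.

### 4.1. Upper bound on the lock-on time

Fix $a>a_0$ with $\Delta(a)<\delta$. Choose $\varepsilon>0$ so small that
$$\rho:=(1-\varepsilon)a>a_0,\qquad\Delta(a)/2+3\varepsilon<\delta/2.$$
If $a>1$, require also $\rho>1$.

Choose levels $v_j=(1-\varepsilon)^jv_0$, $0\le j\le J$, with $\mathbb P(U\ge v_0)<\varepsilon$ and $\mathbb P(U\le v_J)<\varepsilon$. The number $J$ does not depend on $n$. Let
$$I_j=\{i\in S:u_i>v_j\},\qquad M_j=|I_j\setminus T|.$$
For large $n$ we have $M_0\le\varepsilon k$, whatever the list $T$.

Consider a frame that is not recovered and has $M_j\le\varepsilon k$. We claim that $t\le v_j/a$. Otherwise the average in (11) would be at most
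$$\frac1k\sum_{i\in S}f_{a,v_j}(u_i)+\varepsilon+o(1)\le\frac{\Delta(a)}2+\varepsilon+o(1).$$
Here we used weak convergence and the fact that $f_{a,v_j}$ is bounded and upper semicontinuous. This contradicts (11) and proves the claim.

For $j<J$, it follows that $u_i\ge\rho t$ on both $I_j$ and $I_{j+1}$. By (12) and (18), each $M\in\{M_j,M_{j+1}\}$ moves to a value
$$M'\le(1-\kappa)M+o(\kappa k),$$
where $\kappa=\mathrm e^{-o(\ell)}p_{\rm in}(\rho)\le1$, or $\kappa=1/4$ if $\rho>1$. The bound $M_j\le\varepsilon k$ is thus preserved. Unless a frame is recovered first, $M_{j+1}\le\varepsilon k$ holds after at most $\lceil\kappa^{-1}\log(2/\varepsilon)\rceil$ further frames.

After $J$ such stages, $|S\setminus T|\le2\varepsilon k$. For every $t$, the average in (11) is then at most $\omega^2+2\varepsilon+o(1)$. Since $\omega^2\le\Delta(a)/2$, this stays below $\delta/2$ by a constant. So (11) cannot hold, and the frame is recovered. We have shown that
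$$L\le C/\kappa.$$

If $\delta>\Delta(1)$, continuity allows $a>1$, which proves part 1. In part 2, let $a$ increase to the solution of $\Delta(a)=\delta$ and let $\varepsilon\to0$. This gives the upper bound on $\log L/\ell$.

### 4.2. Lower bounds on the lock-on time

Fix $a\in(\omega,1)$ with $a\ne a_0$ and $\Delta(a)>\delta$. Choose $v,\varepsilon>0$ such that
$$\mathbb Ef_{a,v}(U)>\delta/2+3\varepsilon.$$
The expectation is right-continuous in $v$, so we may assume $\mathbb P(U=v)=0$. Let
$$I=\{i\in S:u_i\le v\},\qquad H=|I\cap T|.$$
In the first frame $\mathbb EH\le kK/n=o(k)$, so $H\le\varepsilon k/2$ with probability tending to one.

Consider a frame with $H\le\varepsilon k$. For every $t\le v/a$ and every $i\in S\setminus(I\cap T)$, we have $\min(u_i^2/t^2,\lambda_i^2)\ge f_{a,v}(u_i)-o(1)$. Since $f_{a,v}\le1$, it follows that
$$\frac1k\sum_{i\in S}\min\left(\frac{u_i^2}{t^2},\lambda_i^2\right)\ge\frac\delta2+\varepsilon\qquad\text{for all }t\le v/a.\tag{19}$$
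In particular, Proposition 1(a) applies and the frame is not recovered. Comparing (19) with (11) gives $t>v/a$. Hence the squared error is at least $ck$, and (13) applies to the pair $(I,a)$.

If $a>a_0$, then (13) gives
$$H'\le H+\mathrm e^{o(\ell)}p_{\rm in}(a)\,k.$$
The bound $H\le\varepsilon k$ therefore lasts for at least $\mathrm e^{\ell(1-a)^2-o(\ell)}$ frames. Letting $a$ decrease to the solution of $\Delta(a)=\delta$ completes part 2. When that solution is $1$, the trivial bound $L\ge1$ suffices.

If $\delta<\Delta(a_0)$, continuity allows $a<a_0$. Now (13) and (18) give
$$H'\le(1-\kappa)H+o(\kappa k),\qquad\kappa=\mathrm e^{-o(\ell)}p_{\rm out}(a)\le1.$$
The bound $H\le\varepsilon k$ is then preserved by every good frame. This proves part 3.

Finally, after an exact recovery the weights are admissible and $T\supset S$. The average in (11) is then at most $\omega_n^2$ for every $t$. If $\delta>2\omega^2$, every subsequent frame is therefore recovered for as long as the frames are good. This proves the last assertion of Theorem 1. ∎

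The proof uses (1) only through admissibility. Theorem 1 thus also holds for the two-level weights of [4], equal to $\omega_n$ on $T(w)$ and to $1$ elsewhere. In that case no condition on $\alpha$ itself is needed.

## 5. EXAMPLES

We first take $\omega=0$. The table lists asymptotic numbers of measurements per frame, in units of $k\log(n/k)$. The last two rows come from a numerical maximization of (4).

| Amplitudes | Basis pursuit | Bounded delay, $2\Psi$ | Polynomial delay, $\Psi/2$ |
|---|---|---|---|
| Equal magnitudes | 2 | 2 | 0.5 |
| Gaussian | 2 | 0.428 | 0.107 |
| Laplace | 2 | 0.340 | 0.085 |

For equal magnitudes, $\Delta(a)=2a^2$ for every $\omega$. A bounded number of frames then brings no gain over basis pursuit, and the whole gain comes from waiting. The decoder starts by itself above $\delta=(1+\omega)^2/2$, while it sustains a correct start above $\delta=2\omega^2$. For instance, with $\omega=0$ and $\delta=1$, lock-on takes about $(n/k)^{0.086}$ frames.

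For Laplace amplitudes, the density of $U$ is decreasing. Hence $\mathbb E[U^2\mid U\le v]\le v^2/3$, and the ratio of the two sides tends to one as $v\to0$. It follows that $\Delta(a)>2\omega^2$ exactly when $a^2>3\omega^2$. The interval $2\omega^2<\delta<\Delta(a_0)$, in which the two long-lived states coexist, is therefore nonempty exactly when
$$\omega<\frac1{2\sqrt3-1}\approx0.406.$$

## 6. CONCLUDING REMARKS

Under (A1)–(A3), we have determined when 2LMM-CS can supply its own side information and how long this takes. For $\alpha/\beta\to0$, a polynomial delay lowers the required number of measurements per frame by exactly a factor four. Below that level an accurate reference is still maintained, but it is not acquired for a stretched exponential time.

The lower bounds concern this recursion, which remembers only its last output, and they are not information-theoretic limits. The results are asymptotic, and we have not tested them at moderate dimensions. They do not cover the critical value $\delta=\Delta(a_0)$, noisy measurements, values of $\alpha$ too small for (A3), or sparsity $k\le n^{1/5}$. The last restriction enters through (10), which ensures that the decisive rare events occur many times in every frame.
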